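\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{Exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Covering Exactly Once with Discs and Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrangements of congruent discs that may overlap and may leave gaps are studied. For every prescribed covered fraction of the plane, a hexagonal lattice is shown to minimize, among all arrangements, the area covered more than once. In particular, at most $\sqrt{48}-6=0.9282\ldots$ of the plane can be covered exactly once, as conjectured by L.~Fejes T\'oth. These results follow from a sharp inequality for finite families, whose two limiting cases give the theorems of Thue and Kershner. Nearly optimal arrangements are proved to be nearly hexagonal. Ellipsoids with free orientations behave differently: in every dimension, congruent copies of a sufficiently flat spheroid can cover all but an arbitrarily small fraction of space exactly once.
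\end{abstract}

\section{Introduction} \label{sec:intro}

Two classical theorems about congruent discs have the same extremal pattern. Discs that do not overlap fill at most a fraction $\pi/\sqrt{12}$ of the plane \cite{Thue}, and discs that leave no gap have density at least $2\pi/\sqrt{27}$ \cite{Kershner}. Both bounds are attained when the centers form a hexagonal lattice. Only the spacing differs.

Between these extremes lie arrangements with both gaps and overlaps. Uhler and Wright \cite{UW} proposed arrangements of spheres and ellipsoids with minimal overlap as a model for chromosome territories in the cell nucleus. Their algorithms seek local solutions, and hexagonal patterns emerge in their planar experiments. What is known about global optimality depends on how overlap is measured. If a point lying in $m\ge 1$ discs is charged $m-1$, the hexagonal lattice is optimal, by a theorem of L.~Fejes T\'oth on the area covered by discs of given density \cite{FT}. Iglesias-Ham, Kerber, and Uhler \cite{IKU} compare lattices in two and three dimensions under this measure.

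Here we measure overlap by the size of the region in which it occurs, regardless of multiplicity. Lower bounds for this measure are stronger, and harder to obtain. The classical argument averages over Voronoi cells by means of Euler's formula. It breaks down because any number of discs can now be added, at no cost, where there is already overlap.

The basic question about this measure goes back to Fejes T\'oth's book \cite{FT}: how much of the plane can be covered \emph{exactly once} by congruent discs? The conjectured answer is $\sqrt{48}-6$. Bal\'azs \cite{Balazs} proved this for lattice arrangements, and G.~and R.~Blind \cite{Blind} proved it under a restriction on how the discs may overlap. Motivated by biological packing, Edelsbrunner, Iglesias-Ham, and Kurlin \cite{EIK} gave another proof of the lattice case. To our knowledge, the general case has remained open.

We prove the conjecture, and we determine the whole trade-off between gaps and overlap. Let $u_1$ and $u_2$ be the fractions of the plane covered at least once and at least twice. We show that every arrangement of congruent discs satisfies
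\begin{equation} \label{eq:main}
w\,u_1-(1-w)\,u_2\;\le\;\sqrt3\,\tan\frac{\pi w}{6}
\qquad\mbox{for all } 0\le w\le 1 .
\end{equation}
For each $w$, a hexagonal lattice gives equality. The case $w=1/2$ is the conjecture, and the limits $w\to0$ and $w\to1$ give the two classical theorems. The optimal lattices have no triple overlaps, so they are also optimal for every overlap penalty that is nondecreasing in the multiplicity. We also show that arrangements close to equality in \eqref{eq:main} are close to hexagonal.

The proof inflates the discs and follows the corners of their union. We attach a potential to each corner in such a way that a global quantity never increases. The potential is truncated above and below, and this truncation is what handles clusters of nearby discs. The underlying decomposition of a union of discs is due to Edelsbrunner \cite{Edelsbrunner}.

Since congruent ellipses cannot be packed more densely than discs \cite{FT}, one might expect \eqref{eq:main} to hold for them too. We show that it fails completely. In every dimension, flat enough spheroids admit arrangements with $u_1$ close to $1$ and $u_2$ close to $0$. The construction adapts the Perron tree \cite{Perron,Keich} from the Kakeya problem. (Almost-tilings of a different kind, by ellipses that need not be congruent, appear in \cite{KKMV}.)

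Section~\ref{sec:prob} states the problem and describes how a union of discs grows. Section~\ref{sec:disc} proves \eqref{eq:main} and the stability result, and gives examples. Section~\ref{sec:ellipsoid} treats ellipsoids, and Section~\ref{sec:discussion} lists what remains open. One calculus lemma is proved in the appendix.

\subsection*{Notation}
We write $|A|$ for the area or volume of a set $A$, and $\|\cdot\|$ for the Euclidean norm. Discs and ellipsoids are closed. We put $x_+:=\max\{x,0\}$ and
\[
\tau:=2\pi/\sqrt{27}-1=0.2091\ldots .
\]

\section{Problem Description and Preliminaries} \label{sec:prob}

An \emph{arrangement} in $\R^d$ is a locally finite family of bodies, with repetitions allowed. For $k=1,2$, let $u_k$ be the limit of the fraction of $[-L,L]^d$ that is covered at least $k$ times. The limit may be taken along any sequence $L\to\infty$ for which both fractions converge. The fraction covered exactly once is $u_1-u_2$.

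For $0\le\alpha\le\pi/6$, let $\cH_\alpha$ be the arrangement of unit discs centered on the hexagonal lattice with spacing $2\cos\alpha$. Each Voronoi cell has area $2\sqrt3\cos^2\alpha$. Each disc protrudes from its cell in six caps of area $\alpha-\sin\alpha\cos\alpha$, whose mirror images form the doubly covered part of the cell. The covered fractions of $\cH_\alpha$ are therefore
\begin{equation} \label{eq:hex}
u_1(\alpha)=\frac{\pi-6\alpha+3\sin2\alpha}{2\sqrt3\cos^2\alpha},
\qquad
u_2(\alpha)=\frac{6\alpha-3\sin2\alpha}{2\sqrt3\cos^2\alpha}.
\end{equation}
These values give equality in \eqref{eq:main} when $\alpha=\pi w/6$.

Fix a weight $w\in(0,1)$ and define
\begin{equation} \label{eq:const}
\alpha:=\frac{\pi w}{6},\quad
\kappa:=\sqrt3\tan\alpha,\quad
R:=\frac{2\cos\alpha}{\sqrt3},\quad
\mu:=w-\kappa,\quad
b:=\kappa R^2-w .
\end{equation}
Thus $1<R<2/\sqrt3$ and $0<\kappa<1$. As a function of $w$, the quantity $\kappa$ is strictly convex, agrees with $w$ at $0$ and $1$, and has slope $1+\tau$ at $1$. The quantity $\kappa R^2=(2/\sqrt3)\sin2\alpha$ is strictly concave and also agrees with $w$ at $0$ and $1$. Hence
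\begin{equation} \label{eq:signs}
0<\mu<\tau(1-w),\qquad b>0,\qquad b+\mu=\kappa(R^2-1).
\end{equation}

Now consider a finite family of unit discs. Let $D$ be the set of points that lie in at least two of them. Let $X_\rho$ be the union of the concentric discs of radius $\rho$. Call $\rho$ \emph{critical} if it is half the distance between two centers, or the circumradius of three centers. Call the family \emph{generic} if the centers are distinct, no three are collinear, and the critical values of all pairs and triples differ from each other and from $1$, $R$, and $2$. Generic families are dense, and $|D|$ and $|X_\rho|$ depend continuously on the centers. Until Section~\ref{sec:main} we assume that the family is generic.

When $\rho$ is not critical, the boundary of $X_\rho$ consists of disjoint simple closed curves made of circular arcs. The arcs meet at \emph{corners}. A corner $z$ is at distance $\rho$ from exactly two centers $c,c'$, and is farther from all the others. We call $\triangle_z:=czc'$ its \emph{corner triangle} and $cc'$ its \emph{base}, and we write
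\[
\chi:=\tfrac12\angle czc'\in(0,\pi/2),\qquad
h:=\tfrac12\|c-c'\|=\rho\sin\chi .
\]
Each boundary arc spans a \emph{sector} of its disc. Let $\Theta(\rho)$ be the sum of the angles of these sectors.

The boundary arcs of a disc are the part of its circle that lies in its Voronoi cell. Hence $\Theta$ is continuous in $\rho$, and polar coordinates in each cell give
\begin{equation} \label{eq:area}
\frac{d}{d\rho}|X_\rho|=\rho\,\Theta(\rho).
\end{equation}
Traverse a boundary curve $\Gamma$ with $X_\rho$ on the left. The tangent turns left along the arcs, through a total angle $\Theta_\Gamma$, and it turns right by $2\chi$ at each corner. Therefore
\begin{equation} \label{eq:turn}
\Theta_\Gamma=2\sum_{z\in\Gamma}\chi_z\pm2\pi .
\end{equation}
In particular, $\Theta'=2\sum_z\chi_z'$ between critical values.

Corners lie on Voronoi edges. As $\rho$ grows, each corner slides along its edge away from its base, so $h$ stays fixed and $\chi$ decreases. Corners appear or disappear only at the midpoint of a base or at a Voronoi vertex. A Voronoi vertex is the circumcenter of a \emph{Delaunay triangle} $T$, that is, a triangle of centers with no center in the interior of its circumscribed disc. The edge belonging to a side of $T$ carries a corner toward this vertex if the opposite angle of $T$ is acute, and away from it if that angle is obtuse. So at each critical value, at most one of the following events occurs.
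\begin{itemize}
\item \emph{Birth.} Two discs touch, and two corners appear with $\chi=\pi/2$.
\item \emph{Merge.} At the circumcenter of an obtuse Delaunay triangle, two corners with angles $\chi_1,\chi_2$ are replaced by one with angle $\chi_1+\chi_2$.
\item \emph{Death.} At the circumcenter of an acute Delaunay triangle, three corners with $\chi_1+\chi_2+\chi_3=\pi$ disappear.
\end{itemize}

Let $\cT_\rho$ be the set of Delaunay triangles of circumradius less than $\rho$. The next lemma is the planar case of the decomposition in \cite{Edelsbrunner}. We include a proof.

\begin{lemma} \label{lem:decomp}
If $\rho$ is not critical, then the sectors, the corner triangles, and the triangles of $\cT_\rho$ partition $X_\rho$, up to a set of area zero.
\end{lemma}
\begin{proof}
Orient the boundary of each region so that the region lies on its left. Subtract the boundaries of all sectors and corner triangles from the boundary of $X_\rho$. The arcs cancel. Each segment from a corner to one of its two centers has a sector on one side and the corner triangle on the other, so it cancels too. What remains is the sum of the bases, each directed so that its corner lies on the right.

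We claim that this sum equals the sum of the boundaries of the triangles in $\cT_\rho$. Both vanish for small $\rho$. A birth adds two opposite segments. At a merge or death with triangle $T$, an arriving corner lies on the same side of its base as $T$, and a departing corner lies on the opposite side. So the sum of the bases changes by the three sides of $T$, each directed with $T$ on its left. This proves the claim.

Taking winding numbers, we find that the indicator function of $X_\rho$ equals, almost everywhere, the sum of the indicator functions of the pieces.
\end{proof}

\section{Disc Packing} \label{sec:disc}

We first bound the overlap inside the triangles of Lemma~\ref{lem:decomp} at radius $1$. We then carry this information to larger radii by means of a potential, and deduce the main theorems. Examples close the section.

\subsection{Measuring Overlap in a Triangle} \label{sec:triangle}

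\begin{lemma} \label{lem:corner}
Let $\triangle$ be a triangle $czc'$ with angle $2\chi$ at $z$. Let $\Lambda$ be the area of the part of $\triangle$ within distance $1$ of both $c$ and $c'$.
\begin{itemize}
\item[(i)] If both sides at $z$ have length $1$ and $\chi\ge\pi/4$, then
$\Lambda\ge\pi/2-\chi-\sin\chi\cos\chi$.
\item[(ii)] If both sides at $z$ have length at most $1$ and $\chi\le\pi/4$, then
$\Lambda\ge(\pi/2-1)|\triangle|$.
\item[(iii)] If both sides at $z$ have length $1$ and $\chi\le\pi/4$, then
$\Lambda\ge\tau(\chi+\sin\chi\cos\chi)+\frac1{50}\sin\chi$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The point of the side $zc'$ nearest to $c$ is $z$. So the unit sector spanned by the angle at $c$ lies in $\triangle$, and the same holds at $c'$. The areas of the two sectors add up to $\pi/2-\chi$, while $|\triangle|=\sin\chi\cos\chi$.

(ii) Put $v=c-z$ and $v'=c'-z$, so that $v^Tv'\ge0$. A point $p=z+sv+tv'$ of $\triangle$ satisfies
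\[
\|p-c\|^2\le(1-s)^2+t^2,\qquad \|p-c'\|^2\le s^2+(1-t)^2,
\]
with equality when $v,v'$ are orthonormal. Hence $\Lambda/|\triangle|$ is smallest in the orthonormal case. There it is at least $\pi/2-1$, by (i).

(iii) Concavity of the sine gives $\chi\le\frac\pi2\sin\chi\cos\chi$. By (ii),
\[
\Lambda-\tau(\chi+\sin\chi\cos\chi)\ge
\left[\tfrac\pi2-1-\tau\left(\tfrac\pi2+1\right)\right]\sin\chi\cos\chi .
\]
The bracket exceeds $0.032$, and $\cos\chi>0.7$.
\end{proof}

\begin{lemma} \label{lem:small}
Every $T\in\cT_1$ satisfies $|D\cap T|\ge\tau|T|$.
\end{lemma}
\begin{proof}
Suppose first that $T$ is not acute. The midpoint $z$ of its longest side is within distance $1$ of all three vertices. The median through $z$ cuts $T$ into two triangles of equal area, one of which has an angle of at most $\pi/2$ at $z$. By Lemma~\ref{lem:corner}(ii), $|D\cap T|\ge\frac12(\pi/2-1)|T|>\tau|T|$.

Suppose now that $T$ is acute. Enlarging $T$ by a similarity can only reduce the proportion of it that is within distance $1$ of two vertices. So we may assume that the circumradius is $1$. The circumcenter divides $T$ into three isosceles triangles with apex angles $2\chi_i$, where $\sum\chi_i=\pi$ and $|T|=\sum\sin\chi_i\cos\chi_i$.

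If all $\chi_i\ge\pi/4$, Lemma~\ref{lem:corner}(i) gives an overlap of at least $\pi/2-|T|$. This is at least $\tau|T|$, because $|T|\le\sqrt{27}/4$. If instead $\chi_3<\pi/4$, say, we note that
\[
\chi_3=(\pi/2-\chi_1)+(\pi/2-\chi_2)\ge\sin\chi_1\cos\chi_1+\sin\chi_2\cos\chi_2 .
\]
Lemma~\ref{lem:corner}(iii) then gives an overlap of at least $\tau|T|$ in the third triangle alone.
\end{proof}

\subsection{A Potential for Corners} \label{sec:potential}

Define
\[
\psi(h):=(h-\cos\alpha)^2/8 .
\]
On $[0,2]$ we have $0\le\psi\le1/2$ and $|\psi'|\le1/2$. For $1\le\rho\le2$ and $0<\chi\le\pi/2$, put $h=\rho\sin\chi$ and
\begin{align}
P(\chi,\rho)&:=\kappa\int_0^\chi\left(\min\left\{R^2,\frac{h^2}{\sin^2t}\right\}-1\right)dt-\frac{b\pi}{3}-\eta\,\psi(h), \label{eq:P}\\
Q(\chi,\rho)&:=\min\left\{\frac{\mu\pi}{2},\ \max\{-\eta h,\ P(\chi,\rho)\}\right\}. \label{eq:Q}
\end{align}
Here $\eta$ is the small constant supplied by the next lemma, which is proved in the appendix. The terms containing $\eta$ are needed only for the stability result.

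\begin{lemma} \label{lem:P}
There is a constant $\eta$, depending only on $w$, such that $0<\eta\le\min\{(1-w)/50,\ b\pi/6\}$ and the following hold for all $\chi$ and $\rho$ as above.
\begin{itemize}
\item[(i)] For fixed $\rho$, the function $P(\chi,\rho)+\eta h/2$ is nondecreasing in $\chi$.
\item[(ii)] $(b+\mu)\chi-b\pi/2\le P(\chi,\rho)\le(b+\mu)\chi-b\pi/3-\eta\psi(h)$.
\item[(iii)] $P(\chi,1)\ge\mu(\chi+\sin\chi\cos\chi)-(1-w)(\pi/2-\chi-\sin\chi\cos\chi)$.
\end{itemize}
\end{lemma}

Call a corner \emph{thin} if $P\le-\eta h$. A thin corner has $Q=-\eta h$, and any other corner has $Q=\min\{\mu\pi/2,P\}$. In all cases $Q$ is at least as large as both expressions.

For noncritical $\rho\in[1,2]$, define
\begin{multline} \label{eq:Phi}
\Phi(\rho):=w|X_1|-(1-w)|D|-\kappa|X_\rho|\\
+\tfrac12(\kappa\rho^2-w)\,\Theta(\rho)+\sum_z\bigl(\mu\chi_z-Q(\chi_z,\rho)\bigr),
\end{multline}
where $z$ ranges over the corners of $X_\rho$. For a triangle $T\in\cT_2$ with sides $2h_1,2h_2,2h_3$, put $\psi(T):=\sum_i\psi(h_i)$. Since all sides are at most $4$,
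\begin{equation} \label{eq:crude}
|T|\le4h_i\le8\quad(i=1,2,3),\qquad \psi(T)\le3/2 .
\end{equation}

\begin{lemma} \label{lem:mono}
There is a constant $c_0>0$, depending only on $w$, such that for every noncritical $\rho\in[1,2]$,
\[
\Phi(\rho)\le-c_0\sum_{T\in\cT_\rho}|T|\,\psi(T).
\]
\end{lemma}
\begin{proof}
We take $c_0:=\min\{\eta/12,\ \frac23(\tau(1-w)-\mu)\}$, which is positive by \eqref{eq:signs}. We check the inequality at $\rho=1$, and then follow $\Phi$ as $\rho$ increases.

\medskip\noindent\emph{The initial value.}
At $\rho=1$ the sectors have total area $\Theta(1)/2$. Lemma~\ref{lem:decomp} therefore gives
\[
\Phi(1)\le\sum_{T\in\cT_1}\bigl(\mu|T|-(1-w)|D\cap T|\bigr)+\sum_z\bigl(g_z-Q(\chi_z,1)\bigr),
\]
where
\[
g_z:=\mu(\chi_z+\sin\chi_z\cos\chi_z)-(1-w)|D\cap\triangle_z| .
\]
By Lemma~\ref{lem:small} and \eqref{eq:crude}, each term of the first sum is at most $-c_0|T|\psi(T)$.

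For the second sum, note that $g_z\le\mu\pi/2$. If $\chi_z\ge\pi/4$, then $g_z\le P(\chi_z,1)$ by Lemmas~\ref{lem:corner}(i) and \ref{lem:P}(iii). If $\chi_z\le\pi/4$, then $g_z\le-(1-w)h_z/50\le-\eta h_z$ by Lemma~\ref{lem:corner}(iii) and \eqref{eq:signs}. In both cases $g_z\le Q(\chi_z,1)$.

\medskip\noindent\emph{Between critical values.}
By \eqref{eq:area} and \eqref{eq:turn}, almost everywhere
\[
\Phi'=\sum_z\bigl(\kappa(\rho^2-1)\chi_z'-Q_z'\bigr),
\]
where $Q_z'$ is the derivative of $Q$ along the motion of the corner $z$. In this motion $h$ is constant and $\chi'<0$, so
\[
0\ge P_z'=\kappa\bigl(\min\{R^2,\rho^2\}-1\bigr)\chi_z'\ge\kappa(\rho^2-1)\chi_z' .
\]
Since $Q_z$ is $P_z$ truncated between two constants, it is locally Lipschitz and $Q_z'\ge P_z'$. Hence $\Phi$ is nonincreasing.

At a critical value, only the sum over corners in \eqref{eq:Phi} can jump. It remains to examine the three events.

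\medskip\noindent\emph{Birth.}
Lemma~\ref{lem:P}(ii) gives $P(\pi/2,\rho)\ge\mu\pi/2$. The new corners thus have $Q=\mu\pi/2=\mu\chi$, and $\Phi$ does not jump.

\medskip\noindent\emph{Merge.}
Let $T$ be the new triangle. Give the arriving corners subscripts $1$ and $2$, and the departing corner no subscript. Since $\chi=\chi_1+\chi_2$, the function $\Phi$ drops by $Q-Q_1-Q_2$. We show that this drop is at least $\eta|T|/8$.

If both arriving corners are thin, the drop is at least $\eta(h_1+h_2-h)$, and
\[
h_1+h_2-h=4\rho\sin\frac{\chi_1}2\sin\frac{\chi_2}2\sin\frac\chi2
\ge\frac\rho2\sin\chi_1\sin\chi_2\sin\chi=\frac{|T|}{4\rho}\ge\frac{|T|}8 .
\]

Suppose that exactly one is thin, say the second. Lemma~\ref{lem:P}(i) and $h-h_1\le h_2$ give $P\ge P_1-\eta h_2/2$, and hence $Q\ge Q_1-\eta h_2/2$. Since $Q_2=-\eta h_2$, the drop is at least $\eta h_2/2\ge\eta|T|/8$.

If neither is thin, Lemma~\ref{lem:P}(ii) gives
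\[
Q_1+Q_2\le(b+\mu)\chi-2b\pi/3,\qquad Q\ge(b+\mu)\chi-b\pi/2 .
\]
For the second inequality we used that its right side is at most $\mu\pi/2$. The drop is then at least $b\pi/6\ge\eta\ge\eta|T|/8$.

\medskip\noindent\emph{Death.}
Now $\Phi$ drops by $\mu\pi-Q_1-Q_2-Q_3$. Suppose that some corner is thin, say the third. Since $Q_1+Q_2\le\mu\pi$, the drop is at least $\eta h_3\ge\eta|T|/4$. If no corner is thin, Lemma~\ref{lem:P}(ii) gives
\[
Q_1+Q_2+Q_3\le(b+\mu)\pi-b\pi-\eta\psi(T),
\]
so the drop is at least $\eta\psi(T)$.

\medskip
By \eqref{eq:crude}, every merge or death lowers $\Phi$ by at least $\eta|T|\psi(T)/12$, where $T$ is the triangle that joins $\cT_\rho$. This completes the proof.
\end{proof}

The next lemma removes the corners that have not yet disappeared.

\begin{lemma} \label{lem:final}
For every noncritical $\rho\in[R,2]$,
\[
w|X_1|-(1-w)|D|-\kappa|X_\rho|\le\Phi(\rho).
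\]
\end{lemma}
\begin{proof}
Since $\kappa\rho^2-w\ge b$, it suffices to show that each boundary curve $\Gamma$ satisfies
\begin{equation} \label{eq:curve}
\sum_{z\in\Gamma}(Q_z-\mu\chi_z)\le b\,\Theta_\Gamma/2 .
\end{equation}
A thin corner contributes a negative amount to the sum. By Lemma~\ref{lem:P}(ii), any other corner contributes at most $b(\chi_z-\pi/3)$. In particular, every corner contributes at most $b\chi_z$. This proves \eqref{eq:curve} when the sign in \eqref{eq:turn} is positive.

When the sign is negative, we have $\sum\chi_z=\pi+\Theta_\Gamma/2$. If at least three corners are not thin, the left side of \eqref{eq:curve} is at most $b(\sum\chi_z-\pi)=b\Theta_\Gamma/2$. Otherwise $\sum Q_z\le\mu\pi\le\mu\sum\chi_z$, and the left side is at most $0$.
\end{proof}

\subsection{Optimality and Stability} \label{sec:main}

From here on, families need not be generic.

\begin{theorem} \label{th:main}
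Let $0\le w\le1$, $\alpha=\pi w/6$, and $R=(2/\sqrt3)\cos\alpha$. Every finite family of unit discs satisfies
\begin{equation} \label{eq:finite}
w|X_1|-(1-w)|D|\le\sqrt3\tan\alpha\;|X_R| .
\end{equation}
Consequently, every arrangement of congruent discs in the plane satisfies \eqref{eq:main}, and $\cH_\alpha$ attains equality in \eqref{eq:main}.
\end{theorem}
\begin{proof}
The cases $w=0$ and $w=1$ of \eqref{eq:finite} are trivial. For $0<w<1$ and a generic family, apply Lemmas~\ref{lem:mono} and \ref{lem:final} with $\rho=R$. The general case follows by continuity.

Given an arrangement of unit discs, apply \eqref{eq:finite} to the discs that meet $[-L,L]^2$. Multiplicities inside the square are unchanged, and the part of $X_R$ outside it has area $O(L)$. Dividing by $4L^2$ and passing to the limit gives \eqref{eq:main}. Equality for $\cH_\alpha$ follows from \eqref{eq:hex}.
\end{proof}

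\begin{corollary} \label{cor:main}
The following hold for arrangements of congruent discs in the plane.
\begin{itemize}
\item[(i)] The largest fraction that can be covered exactly once is $\sqrt{48}-6$. It is attained by $\cH_{\pi/12}$.
\item[(ii)] If $0\le\alpha\le\pi/6$ and $u_1\ge u_1(\alpha)$, then $u_2\ge u_2(\alpha)$.
\item[(iii)] Charge $H(m)$ for each point covered exactly $m$ times, where $H(0)>0$, $H(1)=0$, and $H(m)\ge H(2)>0$ for all $m\ge2$. Then the mean charge is minimized by $\cH_\alpha$ with $\alpha=\frac\pi6\cdot\frac{H(0)}{H(0)+H(2)}$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $w=1/2$ and use $\tan(\pi/12)=2-\sqrt3$. For (ii), take $w=6\alpha/\pi$ if $\alpha<\pi/6$, and let $\alpha\uparrow\pi/6$ for the remaining case. For (iii), the mean charge is at least $H(0)(1-u_1)+H(2)u_2$, with equality for $\cH_\alpha$. Now take $w=H(0)/(H(0)+H(2))$.
\end{proof}

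As $\alpha$ runs from $0$ to $\pi/6$, the fraction $u_1(\alpha)$ runs from $\pi/\sqrt{12}$ to $1$. Smaller fractions need no overlap. Part (ii) thus gives the least overlap for every covered fraction.

To describe nearly optimal families, call a Delaunay triangle \emph{$\eps$-regular} if the length of each side differs from $2\cos\alpha$ by at most $\eps$.

\begin{theorem} \label{th:stable}
For each $w\in(0,1)$ there is a constant $C$ with the following property. Given a finite family of unit discs, put
\[
\Delta:=\kappa|X_2|-w|X_1|+(1-w)|D| .
\]
Then for $0<\eps\le1/2$, the part of $X_2$ not covered by $\eps$-regular Delaunay triangles has area at most $C\Delta/\eps^2$.
\end{theorem}
\begin{proof}
Suppose first that the family is generic, and partition $X_2$ as in Lemma~\ref{lem:decomp}. Lemmas~\ref{lem:mono} and \ref{lem:final} with $\rho=2$ give $c_0\sum_{T\in\cT_2}|T|\psi(T)\le\Delta$. A triangle that is not $\eps$-regular has $\psi(T)\ge\eps^2/32$. So the triangles of $\cT_2$ that are not $\eps$-regular have total area at most $32\Delta/(c_0\eps^2)$.

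Next, Theorem~\ref{th:main} gives $\kappa|X_2\setminus X_R|\le\Delta$. A point within distance $4/5$ of the boundary of $X_2$ lies outside $X_R$, because $R<6/5$. Such points make up at least $4/25$ of each sector and each corner triangle. These pieces therefore have total area at most $25\Delta/(4\kappa)$.

In general, approximate the family by generic ones. Pass to a subsequence along which the same triples of discs give the $\eps$-regular triangles. Their limits are nondegenerate, since $3\eps<2\cos\alpha$, so they are again $\eps$-regular Delaunay triangles. All the areas involved converge, and the bound persists.
\end{proof}

\subsection{Examples}

\begin{Exa}[Packings and coverings]
If $u_2=0$, dividing \eqref{eq:main} by $w$ and letting $w\downarrow0$ gives Thue's bound $u_1\le\pi/\sqrt{12}$. If $u_1=1$, Corollary~\ref{cor:main}(ii) gives $u_2\ge\tau$. The density of an arrangement is at least $u_1+u_2$, so Kershner's bound follows.
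\end{Exa}

\begin{Exa}[A circular container]
Place any number of unit discs inside a circle of large radius $L$, and score the arrangement by $w|X_1|-(1-w)|D|$, with $w\in(0,1)$ fixed. By Theorem~\ref{th:main} the score is at most $\kappa\pi(L+R-1)^2$, while a piece of $\cH_\alpha$ scores $\kappa\pi L^2-O(L)$. Any arrangement that does at least as well has $\Delta=O(L)$ and $|X_2|\ge\pi L^2-O(L)$. By Theorem~\ref{th:stable}, $\eps$-regular triangles cover all of the container except for an area $O(L/\eps^2)$. A similar pattern was observed numerically in \cite{UW}, for an objective based on distances between centers.
\end{Exa}

\section{Ellipsoid Packing} \label{sec:ellipsoid}

By affine invariance, \eqref{eq:main} holds for translates of an ellipse. We now show that it fails when rotations are allowed. Each flat ellipsoid in our construction has a small, nearly rectangular piece that it shares with almost no other. These pieces nearly tile space, and the rest of every ellipsoid is hidden in a common set of small volume.

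\subsection{Technical Results}

Write points of $\R^d$ as $(x,y)$ with $x\in\R^{d-1}$. Given $L\ge1$, a \emph{slab} of thickness $2\delta$ is a set
\[
S=\{(x,y)\mid x\in[-L,L]^{d-1},\ |y-f(x)|\le\delta\},
\]
where $f$ is affine and $\delta>0$. In the plane we call it a \emph{strip}. A \emph{window} of $S$ is the part of $S$ above an axis-parallel box in $\R^{d-1}$.

The first lemma is a two-sided version of the Perron tree, written with binary digits in the manner of \cite{Keich}. Its combination of disjointness in one region and compression in another is the property exploited by Fefferman \cite{Fefferman}.

\begin{lemma} \label{lem:tree}
For every $\eps\in(0,1/2]$ there is $\gamma>0$ with the following property. For all $L\ge1$ and $\zeta>0$ there are finitely many strips, of total thickness at least $\gamma$, such that
\begin{itemize}
\item[(i)] their windows above $[-1,1]$ have disjoint interiors and lie in $[-1,1]^2$;
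\item[(ii)] above each $x$ with $1+\eps\le|x|\le L$, their union has length at most $\zeta$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\lambda=1/(1+\eps/2)$ and $K=2/(1-\lambda)$. For a large integer $n$ and $0\le j\le n$, define
\[
q=\frac1{2(1+K/n)},\qquad t_j=\lambda\left(\frac{2j}n-1\right),\qquad f_j(x)=\tfrac12q^j(1+t_jx).
\]
Let $\delta=\frac12q^n(1-\lambda)$, and take the $2^n$ strips $|y-\sum_{j=1}^n\pm f_j(x)|\le\delta$. Their total thickness is $(2q)^n(1-\lambda)\ge e^{-K}(1-\lambda)=:\gamma$.

For $|x|\le1$ we have $1+t_jx\ge1-\lambda$, so $1+t_{j+1}x\le(1+K/n)(1+t_jx)$. Thus $f_{j+1}\le f_j/2$ and $\delta\le f_n$ there. Downward induction on $j$ gives
\[
\delta+\sum_{k>j}f_k(x)\le f_j(x),\qquad 0\le j\le n .
\]
Hence two strips whose signs first differ at $j$ lie on opposite sides of the graph of their common partial sum. All strips lie in $|y|\le f_0\le1$. This proves (i).

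Now let $1+\eps\le|x|\le L$, and choose $m$ with $t_m\le-1/x<t_{m+1}$. From $t_m\le1/(1+\eps)$ we get $m\le(1-\eps/6)n$. For $j>m$ we have $|1+t_jx|\le2L(j-m)/n$, so
\[
\sum_{j>m}|f_j(x)|\le\frac Ln\sum_{j>m}2^{-j}(j-m)\le\frac{2^{1-m}L}{n}.
\]
Group the strips by their first $m$ signs. Their union above $x$ is covered by $2^m$ intervals of total length at most
\[
4L/n+2^{m+1}\delta\le4L/n+2^{-\eps n/6}.
\]
This is less than $\zeta$ when $n$ is large.
\end{proof}

The next lemma is a finite relative of the Nikodym-type constructions of Davies \cite{Davies} and Falconer \cite{Falconer}, with the added requirement that the windows be disjoint.

\begin{lemma} \label{lem:windows}
Let $d\ge2$, $L\ge1$, and $\eps>0$, and put $\Omega=[-1,1]^d$. There are finitely many slabs $S_i$, with windows $W_i\subset\Omega$ that have disjoint interiors, such that
\[
\Bigl|\Omega\setminus\bigcup_iW_i\Bigr|\le\eps,\qquad
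\Bigl|\bigcup_i(S_i\setminus W_i)\Bigr|\le\eps .
\]
\end{lemma}
\begin{proof}
Let $d=2$ first, and assume $\eps\le1/2$. Consider an axis-parallel square in $\Omega$ of side $2s$. Apply Lemma~\ref{lem:tree} with $2L/s$ in place of $L$, map $[-1,1]^2$ onto the square by a homothety, and trim the strips to $|x|\le L$.

Let $\omega\ge\gamma$ be the total thickness before scaling. The windows have total area $2\omega s^2$, which is at least $\gamma/2$ of the square. The remaining parts of the strips have a union of area at most $(2\eps\omega+4L\zeta/s)s^2$. For small $\zeta$, this is at most $2\eps$ times the area of the windows.

We repeat this construction in rounds. In each round we choose finitely many disjoint squares that fill at least half of the part of $\Omega$ not yet covered by windows, and we treat each square as above. After $k$ rounds, the uncovered area is at most $4(1-\gamma/4)^k$, and $|\bigcup(S_i\setminus W_i)|\le8\eps$. Replacing $\eps$ by $\eps/8$ proves the planar case.

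For general $d$, we prove the assertion with $\Omega$ replaced by
\[
\Omega_k=[-1,1]^k\times[-L,L]^{d-1-k}\times[-1,1],
\]
and with windows that restrict only $x_1,\dots,x_k$. We use induction on $k=0,\dots,d-1$. For $k=0$, take the single slab $\Omega_0$.

Suppose that the assertion holds for $k$ with error $\eps/2$. For each of its slabs $S$, given by $|y-f(x)|\le\delta$ and with window $W$, define
\[
\Pi(x,y):=\bigl(x_{k+1},\ (y-f(x))/\delta\bigr),\qquad x\in[-L,L]^{d-1}.
\]
Take strips $S'_j$ and windows $W'_j$ from the planar case, with error $\eps'$. Replace $S$ by the slabs $\Pi^{-1}(S'_j)$, with windows $\Pi^{-1}(W'_j)\cap W$. These are windows of the required form because $\Pi^{-1}(W'_j)\subset S$.

The new windows cover $W\cap\Omega_{k+1}$ except for a subset of $\Pi^{-1}([-1,1]^2\setminus\bigcup W'_j)$. The part of a new slab outside its window lies in $\Pi^{-1}(S'_j\setminus W'_j)\cup(S\setminus W)$. Since $|\Pi^{-1}(A)|\le\delta(2L)^{d-2}|A|$, both errors grow by less than $\eps/2$ in total when $\eps'$ is small.
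\end{proof}

\subsection{Choosing Positions and Orientations}

\begin{theorem} \label{th:ellipsoid}
For every $d\ge2$ and $\eps>0$ there is $a_0$ with the following property. For each $a\ge a_0$, there is a periodic arrangement of congruent ellipsoids in $\R^d$, with semi-axes in the ratio $a:\dots:a:1$, for which $u_1-u_2\ge1-\eps$.
\end{theorem}
\begin{proof}
Assume $\eps<1/3$. Choose $r>\sqrt d$ with $\sqrt{1-d/r^2}\ge1-\eps$, and apply Lemma~\ref{lem:windows} with $L=r+\sqrt d$. Our ellipsoids have semi-axes $r,\dots,r,r/a$.

Let $\nu_i$ be a unit normal of the two hyperplanes $y=f(x)\pm\delta$ that bound $S_i$. Between these hyperplanes, stack as many ellipsoids as will fit, with their short axes placed end to end along the line $\R\nu_i$. Both hyperplanes meet $\Omega$, so the centers are within distance $\sqrt d$ of the origin. The stack therefore lies in $S_i$, and its members have disjoint interiors.

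A line parallel to $\nu_i$ that meets $\Omega$ is within distance $\sqrt d$ of the axis. It meets each ellipsoid of the stack in a chord of length at least $(1-\eps)2r/a$. So if it meets $W_i$ in a segment of length $l$, the stack covers at least $(1-\eps)(l-4r/a)$ of that segment. There are finitely many windows. Hence, for all large $a$, every stack covers at least a fraction $1-2\eps$ of its window.

Translate all stacks by the vectors of $2\Z^d$, and put $Z=\bigcup_i(S_i\setminus W_i)+2\Z^d$. Then $|Z\cap\Omega|\le\eps$. A point outside $Z$ can lie in a translated slab only if it lies in the window of that slab. The translated windows have disjoint interiors, so almost every point outside $Z$ is covered at most once. The part of $\Omega$ covered exactly once thus has volume at least
\[
(1-2\eps)(2^d-\eps)-\eps\ge(1-3\eps)2^d .
\]
Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

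\section{Discussion} \label{sec:discussion}

For congruent discs, the least overlap needed to cover a given fraction of the plane is given by \eqref{eq:hex}. No periodicity, minimum separation, or bound on multiplicity is assumed. For freely oriented flat ellipsoids, the same measure of overlap permits almost perfect arrangements. Those arrangements concentrate a high multiplicity on a small set. Theorem~\ref{th:ellipsoid} therefore says nothing about measures that count multiplicity, and it suggests that models with very eccentric bodies should use such measures.

Several questions remain. We do not know the smallest aspect ratio at which ellipses violate \eqref{eq:main}, or the rate at which the fraction covered exactly once can approach $1$. Our proof uses equality of the radii, and we have not treated discs of different sizes. For balls in three dimensions, the case closest to the model of \cite{UW}, the results of \cite{IKU,EI} concern lattices, and we have no sharp bound for general arrangements.

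\appendix

\section{Technical Results for the Corner Potential}

We prove Lemma~\ref{lem:P}. Let $P_0:=P+\eta\psi(h)$, which does not depend on $\eta$. The inequalities \eqref{eq:A1} and \eqref{eq:A2} below are a form of the convexity calculation familiar from Fejes T\'oth's treatment of partial coverings \cite{FT}.

\medskip\noindent\emph{Part} (i).
The integrand in \eqref{eq:P} is nonnegative, because $h/\sin t\ge\rho\ge1$, and it is nondecreasing in $h$. So $P_0$ is nondecreasing in $\chi$. The function $h/2-\psi(h)$ is nondecreasing as well. Hence (i) holds for every $\eta>0$.

\medskip\noindent\emph{Part} (iii).
Let $\rho=1$, $\theta=\pi/2-\chi$, and $\sigma=\sin\chi\cos\chi$, so that $h=\cos\theta$. Define $\phi\in(\theta,\pi/2)$ by $R\cos\phi=h$. Splitting the integral at $t=\pi/2-\phi$, we obtain
\begin{equation} \label{eq:A0}
P_0(\chi,1)=\kappa\bigl[\cos^2\theta\tan\phi-\sigma+R^2(\pi/2-\phi)-\chi\bigr]-b\pi/3 .
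\end{equation}
For $k\ge0$, the function $x-\sin x\cos x+k\cos^2x$ has derivative $2\sin x(\sin x-k\cos x)$. Its minimum on $[0,\pi/2]$ is attained at $x=\arctan k$ and equals $\arctan k$. Taking $k=\kappa\tan\phi$ gives
\begin{equation} \label{eq:A1}
\theta-\sigma+\kappa\cos^2\theta\tan\phi\ge F(\phi):=\arctan(\kappa\tan\phi).
\end{equation}
The function $F$ extends smoothly to $[0,\pi/2]$, with $F'(\phi)=\kappa/(1-(1-\kappa^2)\sin^2\phi)$. Thus $F''>0$ on $(0,\pi/2)$, $F(\pi/6)=\alpha$, and $F'(\pi/6)=\kappa R^2$. By compactness there is $\beta>0$, depending only on $w$, such that
\begin{equation} \label{eq:A2}
F(\phi)\ge\alpha+\k\kappa R^2(\phi-\pi/6)+\beta(\phi-\pi/6)^2,\qquad 0\le\phi\le\pi/2 .
\end{equation}
Since $h-\cos\alpha=R(\cos\phi-\cos(\pi/6))$, we have $\psi(h)\le(\phi-\pi/6)^2$. Insert \eqref{eq:A1} and \eqref{eq:A2} into \eqref{eq:A0}, and use $\alpha=\pi w/6$ and $\kappa R^2=b+w$. The result is
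\begin{align}
P_0(\chi,1)&\ge\pi w/2-\theta+(1-\kappa)\sigma-\kappa\chi+\beta\psi(h) \nonumber\\
&=\mu(\chi+\sigma)-(1-w)(\theta-\sigma)+\beta\psi(h). \label{eq:A3}
\end{align}
So (iii) holds whenever $\eta\le\beta$.

\medskip\noindent\emph{Part} (ii).
By \eqref{eq:signs} and the substitution $t=\chi-s$, we have
\[
P_0(\chi,\rho)=(b+\mu)\chi-b\pi/3-E(\chi,\rho),
\]
where
\[
E(\chi,\rho):=\kappa\int_0^\chi\left(R^2-\frac{\rho^2\sin^2\chi}{\sin^2(\chi-s)}\right)_+ds\ \ge0 .
\]
This gives the upper bound in (ii). Since $\sin(\chi-s)\le\sin\chi\cos s$ and $\rho\ge1$, we have $E(\chi,\rho)\le E(\pi/2,1)$. Setting $\chi=\pi/2$ in \eqref{eq:A3} shows that
\[
0\le E(\pi/2,1)\le b\pi/6-\beta\psi(1).
\]
As $\psi\le1$, the lower bound in (ii) holds whenever $\eta\le\beta\psi(1)$.

\medskip
Finally, $\psi(1)>0$ because $\alpha>0$, and $\beta\psi(1)\le\min\{\beta,b\pi/6\}$. The choice $\eta=\min\{\beta\psi(1),\ (1-w)/50\}$ therefore meets all the requirements of the lemma. \endproof

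\end{document}
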